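# Sample Complexity Bounds for Markov Decision Processes with Adaptively Chosen Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data about an unknown tabular Markov Decision Process is needed to serve $k$ reward functions, when each reward may be chosen after seeing the answers for the earlier ones. For rewards fixed in advance, the cost is linear in the number of states $S$. Adaptive rewards are usually handled by reward-free exploration, whose cost is quadratic in $S$. We show that adaptivity costs only logarithmic factors. With $A$ actions and horizon $H$, it suffices to collect $\tilde O(H^3SA\min\{S,\log 2k\}/\epsilon^2)$ episodes before any reward is seen, for every $\epsilon\le1$. This holds even if the rewards are chosen by an unbounded analyst who knows the dynamics, and we give a matching lower bound. For discounted problems with a generative model we obtain $\tilde O\big(SA\min\{S,\log 2k\}/((1-\gamma)^3\epsilon^2)\big)$ samples. Our planner is deterministic and keeps revising its model without collecting new data. Any algorithm that instead answers from one fixed model pays the factor $S^2$ already for polynomially many queries.

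## 1 Introduction

Reinforcement Learning (RL) turns experience of an unknown environment into a policy that collects high reward. The environment is usually modelled as a Markov Decision Process (MDP). For one given reward the statistical cost is well understood: an $\epsilon$-optimal policy takes $\tilde\Theta(H^3SA/\epsilon^2)$ episodes.

In practice the reward is seldom given only once. A designer inspects the learned policy, changes the reward and plans again. Lagrangian methods for constrained problems, and many imitation learning methods, run the same loop automatically. Since experience is expensive, one data set is made to serve every round. Each new reward then depends on that data set through the earlier answers.

Existing theory covers two extremes. Rewards that are independent of the data have a cost linear in $S$ and logarithmic in their number. Handling all rewards at once covers adaptive choices, but provably costs $S^2$ (Jin et al., 2020). Guarantees of the first kind do not carry over to adaptive rewards. Consider a state-action pair with a uniform next state, sampled at most $S/2$ times. Asking a plug-in planner for the value of reaching each next state reveals which states were sampled. The reward that pays on the unsampled states then has estimated value $0$ and true value at least $1/2$.

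In this work we settle the case between the two extremes, in which $k$ unrestricted rewards are chosen adaptively. Our contributions are the following:

- We give a deterministic algorithm that maintains an estimate of a transition distribution. The estimate satisfies a Bernstein-type inequality for adaptively chosen value functions, with logarithmic overhead.
- We use it to answer $k$ adaptive planning and evaluation queries at $\min\{S,\log 2k\}$ times the single-reward cost, up to logarithmic factors, both with a generative model and with online exploration.
- For online exploration we prove that this rate is optimal, and that no algorithm answering from a fixed model attains it.

## 2 Related Work

For $k$ rewards that are independent of the data, Zhang, Ma and Singla (2020) proved that $\tilde O(H^5SA\log k/\epsilon^2)$ episodes suffice. Li et al. (2024) reached $\tilde O(H^3SA/\epsilon^2)$ for polynomially many rewards and small $\epsilon$. Ridel and Cohen (2026) reduced the lower-order term to $H^4S^2A/\epsilon$, and Chen and Zhang (2026) study the optimal rate for a given list of rewards.

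Dependence between rewards and data has been handled by uniform convergence over a family specified in advance. For the family of all rewards, Jin et al. (2020) showed that $S^2$ is necessary, and Ménard et al. (2021) achieved $\tilde O(H^3S^2A/\epsilon^2)$. A $d$-dimensional family can be handled at a factor $\min\{d,S\}$ (Wu et al., 2021). With a generative model, the convex hull of $m$ rewards costs a factor $\min\{S,\log m\}$ (Wang, 2026). For constrained MDPs, Vaswani et al. (2022) round the Lagrange multiplier to a grid, so that a union bound covers every data-dependent iterate. Buckley et al. (2025) do so for a vector of $d$ multipliers, at a factor $d$. We use this rounding device for the multipliers of an auxiliary problem.

Closest to our techniques is adaptive data analysis (Dwork et al., 2015a). Differential privacy answers $k$ statistical queries on a domain of size $S$ to additive error $\alpha$ with $\tilde O(\sqrt k/\alpha^2)$ or $\tilde O(\sqrt{\log S}\log k/\alpha^3)$ samples (Bassily et al., 2016). The optimal dependence on $\alpha$ is studied by Lyu and Talwar (2025) and Gribelyuk et al. (2026), and we claim no new result for additive error. An additive guarantee, even at cost $1/\alpha^2$, loses a factor $H$ in the usual planning analysis. Feldman and Steinke (2018) obtain variance-sensitive errors at a factor $\sqrt k$. From this literature we take the public multiplicative-weights hypothesis of Hardt and Rothblum (2010), and the idea of encoding an interaction by its few corrections (Dwork et al., 2015b; Blum and Hardt, 2015).

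## 3 Problem Formulation

### 3.1 MDP Definition

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. For a measure $\mu$ on $\mathcal S$ we write $\mu f=\sum_s\mu(s)f(s)$.

A *discounted* MDP has a discount factor $\gamma\in(0,1)$, and we put $H=1/(1-\gamma)$. Its *rows* are the pairs $x=(s,a)$. An *episodic* MDP has horizon $H$ and a fixed initial state $s_1$. Its rows are the triples $x=(h,s,a)$ with $h\in[H]$.

In both cases each row has an unknown next-state distribution $P_x$, and a reward $r$ maps rows to $[0,1]$. Policies are Markov, possibly randomized, and stationary in the discounted case. The unnormalized values $V^\pi_r$ and $V_r^*$ lie in $[0,H]$.

### 3.2 Generative & Exploration Settings

The learner first collects data, knowing nothing about the rewards. In the **generative** setting the MDP is discounted, and the learner may sample any $P_x$. In the **exploration** setting the MDP is episodic, and the learner may only play episodes from $s_1$.

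Data collection then ends, and an analyst asks $k$ queries, one at a time:

- A *planning query* $r$ must be answered by a policy $\hat\pi$ with $V_r^{\hat\pi}\ge V_r^*-\epsilon$.
- An *evaluation query* $(r,\pi)$ must be answered by an estimate within $\epsilon$ of $V_r^\pi$.

These requirements apply at every state in the discounted case, and at $s_1$ in the episodic case. The analyst may be randomized and computationally unbounded, may know $P$, and sees all earlier answers. It does not see the raw data.

### 3.3 Sample Complexity

A learner is *$(\epsilon,\delta,k)$-correct* if, for every MDP and every analyst, all $k$ answers are valid with probability at least $1-\delta$. We seek the least amount of data that permits this. Throughout,
$$D=\min\{S,\ln k\}+\ln(2/\delta),$$
and in our bounds $\tilde O$ hides powers of $\log(SAHD/\epsilon)$ only. In particular, it hides no power of $\log k$.

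## 4 Methodology

We treat each row separately. Let $p$ be its next-state distribution, and suppose we hold $n\ge4$ samples of it. Put $J=\lceil\log_2n\rceil$ and form $J$ disjoint batches of size $N=\lfloor n/J\rfloor$, with empirical distributions $\hat p_1,\dots,\hat p_J$. We keep positive measures $\mu_0,\dots,\mu_J$, called *levels*, with initial values
$$\mu_0^\circ(s)=\frac1S,\qquad \mu_j^\circ(s)=\hat p_j(s)+\frac1{nS}\quad(1\le j\le J).$$
Only level $0$ is ever published.

### 4.1 Consensus Formulation

We want adjacent levels to agree on the sets $E\subseteq\mathcal S$ that matter to the planner. Consider minimizing the unnormalized relative entropy $\sum_j2^j\mathrm{KL}(\mu_j\|\mu_j^\circ)$ subject to $\mu_j(E)=\mu_{j+1}(E)$ for those sets. The minimizers of the Lagrangian have the form
$$\mu_j=\mu_j^\circ e^{W_j},\qquad \sum_{j=0}^J2^jW_j\equiv0. \tag{1}$$
The dual problem is to minimize the weighted mass $\Psi=\sum_{j=0}^J2^j\mu_j(\mathcal S)$.

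### 4.2 Solving the consensus problem

We use dual coordinate descent with steps on the grid $\Lambda=\{\pm2^{-i}:1\le i\le J\}$ and a threshold $\tau$.

The *test* $(j,E)$ computes $a=\mu_j(E)$ and $b=\mu_{j+1}(E)$. If $|\sqrt a-\sqrt b|\le\tau$, its outcome is $0$ and nothing changes. Otherwise its outcome is the number $\lambda\in\Lambda$ obtained by rounding $\lambda^*=\frac{a-b}{4(a+b)}$ toward zero, and we make the *update*
$$\mu_j\leftarrow\mu_j\,e^{-2\lambda\mathbf 1_E},\qquad \mu_{j+1}\leftarrow\mu_{j+1}\,e^{\lambda\mathbf 1_E}. \tag{2}$$
Starting from $W_j=0$, every update preserves (1).

### 4.3 Our approach

Given $f:\mathcal S\to[0,1]$, we test the family $\mathcal L(f)$ of all sets $\{f>u\}$ and $\{f<u\}$ with $u\in\mathbb R$. This family contains $\mathcal S$ and has at most $2S$ members. The ingredients play the following roles.

- The **grid** gives every update a short description, so a level with few updates reveals little about its batch.
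- The **weights $2^j$** force the number of updates to decay geometrically along the chain. With high probability the top level is never updated, so it cannot be overfitted.
- The **background mass $1/(nS)$** lets a level recover on a set that its batch missed.
- The **square roots** in the test make the final error scale with the variance of $f$.

## 5 Algorithm

> **Algorithm 1: Self-correcting estimate of one row**
>
> **Input:** $n\ge4$ samples, a budget $q$ of functions, a confidence parameter $\delta$.
>
> 1. If $\ln q>S$, always publish the empirical distribution of all $n$ samples and skip the remaining steps.
> 2. Set $R=2SJ(q+n^2)$, $B=2\ln(2nS)$, $\ell=\ln(8J^2R/\delta)$ and $\tau=12\sqrt{B\ell/N}$.
> 3. Set $\mu_j=\mu_j^\circ$ for all $j$, and publish $\mu_0$.
> 4. On receiving $f$, run a *sweep*: all tests $(j,E)$ with $0\le j<J$ and $E\in\mathcal L(f)$, in lexicographic order. Repeat until a sweep makes no update.
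> 5. Publish $\tilde p=\mu_0/\mu_0(\mathcal S)$, and return to step 4 for the next function.

The following guarantee, proved in Appendix A, holds for every sample.

**Theorem 1 (Guarantees for the dual algorithm).** *The step in (2) is always well defined, and an update made by a test $(j,E)$ lowers $\Psi$ by at least $2^j\tau^2/8$. Algorithm 1 makes at most $n^2$ updates, however many functions it receives. It processes $q$ functions with at most $R$ tests.*

Each test takes $O(S)$ arithmetic operations, so the total number of operations is polynomial in $S$, $n$ and $q$.

## 6 Concentration Proofs

The next theorem allows the planner to treat adaptively chosen value functions as if they were independent of the data. For a sufficiently large absolute constant $C$, let
$$\Gamma(n,q,\delta)=C\ln^7(2nS)\,\big(\min\{S,\ln q\}+\ln(2/\delta)\big).$$

**Theorem 2.** *Run Algorithm 1 on $n\ge4$ independent samples of $p$. Suppose it receives at most $q$ functions $f_t:\mathcal S\to[0,1]$, each determined by the previously published distributions and by randomness independent of the samples. Let $\tilde p_t$ be the distribution published after $f_t$, and let $\Gamma=\Gamma(n,q,\delta)$. With probability at least $1-\delta$, for all $t$,*
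$$|\tilde p_tf_t-pf_t|\le\sqrt{\frac{\Gamma\,\mathrm{Var}_p(f_t)}n}+\frac\Gamma n .$$

*Proof sketch.* Let $T_j$ count the updates between levels $j$ and $j+1$, and let $Z=\sum_j2^jT_j$. By Theorem 1, $\Psi$ falls by at least $Z\tau^2/8$. A union bound over the reachable multipliers shows that it falls by at most $\ln S+Z\tau^2/16$. These two bounds give $Z<2^{J-1}$, so level $J$ is never updated. The tested sets are then determined without batch $J$, and level $J$ is accurate on them. Accuracy passes down the chain with a loss of $\tau$ per level. The full proof is in Appendix B.

## 7 Generative Model Bounds

Draw $n$ samples of each row and give them to a separate copy of Algorithm 1, with budget $q=k+SAn^2$ and confidence parameter $\delta/(SA)$. The published distributions form a model $\tilde P$. Each query is answered by the following loop.

1. Compute in $\tilde P$ the optimal value $V$ for $r$, or the value $V$ of $\pi$ for an evaluation query.
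2. Submit $V/H$ to every row. If any published distribution changed, return to step 1.
3. Output a greedy policy for $V$ in $\tilde P$, or $V$ itself for an evaluation query.

By Theorem 1, step 1 is executed at most $q$ times over all $k$ queries.

**Theorem 3.** *For $\epsilon\in(0,\frac1{1-\gamma}]$ and $\delta\in(0,1)$, this learner is $(\epsilon,\delta,k)$-correct with*
$$SAn=\tilde O\left(\frac{SA\,D}{(1-\gamma)^3\epsilon^2}\right)\ \text{samples}.$$

*Proof sketch.* When the loop stops, $V$ solves the Bellman equation of $\tilde P$, and Theorem 2 bounds $(\tilde P_x-P_x)V$ for every row. A total variance argument in the style of Azar et al. (2013) sums these errors along any policy. See Appendix C.

For polynomially many queries this is, up to logarithmic factors, the minimax rate for a single known reward (Azar et al., 2013; Li et al., 2020). Compared with Wang (2026), the rewards need not lie in a hull specified in advance.

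## 8 Exploration Bounds

Without a generative model we must first reach the rows. We combine reward-free Q-learning (Zhang, Ma and Singla, 2020), the stages of Zhang, Zhou and Ji (2020), and bonuses of order $1/n$ (Ménard et al., 2021). As in Jin et al. (2020) and Li et al. (2024), the planning data are collected separately.

> **Algorithm 2: Exploration and planning**
>
> Set $L=\ln(6HSAK/\delta)$ and $\beta=4HL$. Divide the visits to each row into consecutive *stages* of lengths $b_1=H$ and $b_{i+1}=b_i+\lfloor b_i/H\rfloor$. Initialize $U(x)=1$. Write $U_h(s)=\max_aU(h,s,a)$ and $U_{H+1}=0$.
>
> 1. **Explore.** For $t=1,\dots,K$, play a policy $\pi_t$ that is greedy for $U$. For each visited row $x=(h,s,a)$ with next state $s'$, record the *target* $U_{h+1}(s')$. After the episode, for each row that has just completed a stage, set
> $$U(x)\leftarrow\min\Big\{U(x),\ \text{mean target of that stage}+\frac{2\beta}{\text{visits to }x\text{ so far}}\Big\}.$$
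> Let $n(x)$ be the number of visits to $x$ in these $K$ episodes.
> 2. **Replay.** Play each $\pi_t$ eight more times. For each row with $n(x)\ge\beta$, give its first $n(x)$ replay samples to a copy of Algorithm 1, with budget $k$ and confidence parameter $\delta/(2HSA)$. All other rows, and any row with too few replay samples, always publish the uniform distribution.
> 3. **Answer each query.** Set $V_{H+1}=0$. For $h=H,\dots,1$, submit $V_{h+1}/H$ to each row $x$ of step $h$, receive $\tilde P_x$, and set $Q(x)=r(x)+\tilde P_xV_{h+1}$. Let $V_h(s)$ be the maximum of $Q(h,s,\cdot)$ for planning, or its mean under $\pi_h(\cdot|s)$ for evaluation. Output the greedy policy or $V_1(s_1)$, respectively.

**Theorem 4.** *For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 2 is $(\epsilon,\delta,k)$-correct with*
$$9K=\tilde O\left(\frac{H^3SA\,D}{\epsilon^2}\right)\ \text{episodes}.$$

*Proof sketch.* After the first phase, every policy satisfies $\mathbb E\min\{1,\sum_h\beta/n(x_h)\}=\tilde O(\beta HSA/K)$. We stop a trajectory once this sum exceeds one. Before stopping, Theorem 2 and the total variance argument give an error of leading order $\tilde O(H\sqrt{DHSA/K})$. Stopped trajectories contribute $\tilde O(\beta H^2SA/K)$. See Appendix D.

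The next result, proved in Appendix E, shows that this rate is optimal and that a fixed model cannot achieve it. Lower bounds related to part (a) appear in the works on fixed reward families cited in Section 2.

**Theorem 5.** *Let $S\ge16$, $H\ge4\log_2S$, $\epsilon\le1/6$ and $\delta\le1/16$. Consider an $(\epsilon,\delta,k)$-correct learner that plays $K$ episodes.*

*(a) If $k\ge2HSA$, then $K=\Omega\big(H^3SA\min\{S,\log\frac k{HSA}\}/\epsilon^2\big)$. This holds even for planning queries fixed in advance.*

*(b) If $k\ge HS^2A$, and the learner answers evaluation queries by exact values in one model computed before the first query, then $K=\Omega(H^3S^2A/\epsilon^2)$.*

For constant $\delta$ and $k\ge(HSA)^2$, Theorems 4 and 5(a) match up to logarithmic factors. For smaller $k$, the factor $\log k$ is itself one of the hidden logarithms, and Theorem 4 matches the single-reward lower bound $\Omega(H^3SA/\epsilon^2)$ of Domingues et al. (2021). Table 1 gives a comparison.

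| Result | Rewards | Episodes, up to logarithmic factors |
|---|---|---|
| Zhang, Ma and Singla (2020) | $k$, fixed | $H^5SA\log k/\epsilon^2$ |
| Li et al. (2024) | polynomially many, fixed | $H^3SA/\epsilon^2$ for small $\epsilon$ |
| Ridel and Cohen (2026) | $k$, fixed | $(H^3SA/\epsilon^2+H^4S^2A/\epsilon)\,\mathrm{polylog}\,k$ |
| Ménard et al. (2021) | all, hence adaptive | $H^3S^2A/\epsilon^2$ |
| **Theorem 4** | **$k$, adaptive** | $H^3SA\min\{S,\log2k\}/\epsilon^2$ |

*Table 1: Upper bounds in the exploration setting at constant confidence.*

## 9 Discussion

Theorem 4 is consistent with the $S^2$ lower bound for reward-free exploration. With less data than that bound requires, some reward may be answered wrongly, but the analyst is unlikely to find it in $k$ queries. This is also why the data must stay hidden: an analyst who knew both the samples and $P$ could compute the worst reward directly.

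Any procedure that accesses an MDP only through approximate planning and evaluation calls is a legitimate analyst. It can therefore be run on one data set with no further concentration analysis.

We have not optimized the logarithmic factors. For $\epsilon>1$ our exploration bound has an additional term $\tilde O(H^3SA\ln(2/\delta)/\epsilon)$. We prove that the dependence on $k$ is tight only in the exploration setting.

## 10 Conclusion

We showed that $k$ adaptively chosen rewards can be served with $\tilde\Theta(H^3SA\min\{S,\log2k\}/\epsilon^2)$ episodes, the same rate as for rewards fixed in advance, and gave the corresponding upper bound with a generative model. Both upper bounds rest on a model that corrects itself by reconciling a short chain of independent batches. Natural next questions are the exact logarithmic price of adaptivity, and the extension to function approximation.

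## A Proofs for the Dual Algorithm (proof of Theorem 1)

We have $\tau\ge12/\sqrt n$, and initially $\Psi\le2\cdot2^{J+1}\le8n$. Suppose that $\Psi\le8n$ before a test that triggers an update. Then $a+b\le8n$ and
$$|a-b|=|\sqrt a-\sqrt b|\,(\sqrt a+\sqrt b)>\tau\sqrt{a+b}.$$
It follows that
$$\frac14\ge|\lambda^*|>\frac{\tau}{4\sqrt{8n}}\ge\frac1n\ge2^{-J}.$$
Rounding therefore gives $\lambda\in\Lambda$ with the sign of $a-b$ and $|\lambda^*|/2\le|\lambda|\le|\lambda^*|$.

Using $e^y\le1+y+y^2$ for $|y|\le1$, the change in $\Psi$ divided by $2^j$ is
$$
\begin{aligned}
a(e^{-2\lambda}-1)+2b(e^\lambda-1)&\le-2\lambda(a-b)+4\lambda^2(a+b)\\
&\le-|\lambda|\,|a-b|\ \le\ -\frac{(a-b)^2}{8(a+b)}\ \le\ -\frac{\tau^2}8 .
\end{aligned}
$$
By induction, $\Psi\le8n$ throughout. Since $\Psi>0$, there are at most $64n/\tau^2\le n^2$ updates.

Each sweep either makes an update or finishes a function, and contains at most $2SJ$ tests. Hence $q$ functions take at most $2SJ(q+n^2)=R$ tests. ∎

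## B Concentration Proofs (proof of Theorem 2)

Condition on the external randomness, so that the execution is a deterministic function of the samples. Steps 1–3 treat the case $\ln q\le S$. For $W:\mathcal S\to\mathbb R$ define
$$\Phi_j(W)=\mu_j^\circ(e^W-1)-pW .$$

**Step 1: counting multipliers.** Fix $j\ge1$ and all batches except batch $j$. Number the tests of an execution $1,2,\dots$; there are at most $R$ of them.

The earlier outcomes determine every $W_i$, every distribution published so far, and hence the next test. If that test does not involve level $j$, they also determine its outcome, because the other batches are fixed.

Record the position and the outcome of each of the first $m$ updates that involve level $j$. Up to the last of these, every other test involving level $j$ has outcome $0$. By induction over the tests, the record determines the execution up to that point. So, as batch $j$ ranges over all its possible values:

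- (i) $W_j$ takes at most $(2JR)^m$ values immediately after the $m$-th update involving level $j$;
- (ii) all executions that never update level $j$ perform the same tests.

The collection of values in (i) does not depend on the realized batch $j$. Apply Lemma 1 below to each member, with $z=m\ell$. Summing over $m$ and $j$, the failure probability is at most
$$J\sum_{m\ge1}(2JRe^{-\ell})^m=J\sum_{m\ge1}\Big(\frac\delta{4J}\Big)^m\le\frac\delta2 .$$
Let $m_j$ be the total number of updates involving level $j$. Outside this failure event, the final multipliers satisfy
$$\Phi_j(W_j)\ge-\frac{3B\ell\,m_j}N\qquad(1\le j\le J). \tag{3}$$
This includes the case $m_j=0$, since $\Phi_j(0)=0$. For level $0$, the inequality $y-1\ge\ln y$ gives, for every $W$,
$$\Phi_0(W)\ge\ln\Big(\frac1S\sum_se^{W(s)}\Big)-pW\ge-\ln S. \tag{4}$$

**Step 2: the top level is never updated.** Let $T_j$ be the number of updates made by tests $(j,\cdot)$, with $T_J=0$, and let $Z=\sum_j2^jT_j$. Since $m_j=T_{j-1}+T_j$, we have $\sum_{j\ge1}2^jm_j\le3Z$.

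By (1), the terms $pW_j$ cancel in $\sum_j2^j\Phi_j(W_j)$, so this sum equals the total change in $\Psi$. Combining (3), (4) and Theorem 1,
$$-\ln S-\frac{9B\ell}NZ\ \le\ \sum_{j=0}^J2^j\Phi_j(W_j)\ \le\ -\frac{\tau^2}8Z\ =\ -\frac{18B\ell}NZ .$$
Therefore $Z\le N\ln S/(9B\ell)<n/2\le2^{J-1}$, which forces $T_{J-1}=0$.

**Step 3: accuracy on sets.** The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Hence, for a fixed set $E$ and the empirical distribution $\hat p$ of $N$ samples, the Chernoff bound gives
$$\Pr\Big[\big|\sqrt{\hat p(E)}-\sqrt{p(E)}\big|>\sqrt{z/N}\Big]\le2e^{-z}. \tag{5}$$

By (ii), an execution with $T_{J-1}=0$ tests a family of at most $R$ sets determined by the first $J-1$ batches. Apply (5) to this family and batch $J$, with $z=\ell$. Except with further probability $2Re^{-\ell}\le\delta/2$, every tested set satisfies
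$$\big|\sqrt{\mu_J(E)}-\sqrt{p(E)}\big|\le\sqrt{\ell/N}+\sqrt{1/n}\le\tau .$$

The last sweep for $f_t$ makes no update. By the triangle inequality along the chain, at that moment $|\sqrt{\mu_0(E)}-\sqrt{p(E)}|\le(J+1)\tau$ for all $E\in\mathcal L(f_t)$. The case $E=\mathcal S$ controls the normalization:
$$\big|\sqrt{\tilde p_t(E)}-\sqrt{\mu_0(E)}\big|=\sqrt{\tilde p_t(E)}\,\big|1-\sqrt{\mu_0(\mathcal S)}\big|\le(J+1)\tau .$$
Thus, with probability at least $1-\delta$ and with $\alpha=2(J+1)\tau$,
$$\big|\sqrt{\tilde p_t(E)}-\sqrt{p(E)}\big|\le\alpha\qquad\text{for all }t\text{ and all }E\in\mathcal L(f_t). \tag{6}$$

If instead $\ln q>S$, apply (5) to all $2^S$ sets and all $n$ samples. This gives (6) with $\alpha^2=(S+\ln(2/\delta))/n$.

In both cases $\alpha\ge1/n$. Also $16n\alpha^2\ln^2n\le\Gamma$ for large enough $C$, because $N\ge n/(2J)$ and $\ell=O(\ln(2qnS/\delta))$.

**Step 4: from sets to functions.** Write $f=f_t$, $c=pf$ and $\sigma^2=\mathrm{Var}_p(f)$. Then
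$$f-c=\int_0^1\big(\mathbf 1\{f>c+u\}-\mathbf 1\{f<c-u\}\big)\,du .$$
By Chebyshev's inequality, each of the two sets has $p$-mass at most $\min\{1,\sigma^2/u^2\}$. By (6), each satisfies $|\tilde p_t(E)-p(E)|\le2\alpha\sqrt{p(E)}+\alpha^2$. Hence
$$
\begin{aligned}
|\tilde p_tf-pf|&\le4\alpha\int_0^1\min\{1,\sigma/u\}\,du+2\alpha^2\\
&\le4\alpha\Big(\frac1n+\sigma\ln n\Big)+2\alpha^2\ \le\ 4\alpha\sigma\ln n+6\alpha^2 .
\end{aligned}
$$
This is at most $\sigma\sqrt{\Gamma/n}+\Gamma/n$. ∎

**Lemma 1.** *For $j\ge1$, a fixed $W:\mathcal S\to\mathbb R$ and $z>0$,*
$$\Pr\Big[\Phi_j(W)<-\frac1n-\frac{2Bz}N\Big]\le e^{-z}.$$

*Proof.* If $w>B$, then $e^w-1\ge e^{w/2}(e^{w/2}-1)\ge nSw$. So at a state with $W(s)>B$, the background mass contributes at least $W(s)\ge p(s)W(s)$ to $\mu_j^\circ(e^W-1)$, and the empirical mass contributes a nonnegative amount. At the remaining states, the background mass contributes at least $-1/n$ in total. With $W'=W\mathbf 1\{W\le B\}$, we get
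$$\Phi_j(W)\ge-\frac1n+Y,\qquad Y=\hat p_j(e^{W'}-1)-pW'.$$

Put $\kappa=1/(2B)\le1/2$. We claim that $\exp(-\kappa(e^w-1))\le1-\kappa w$ for all $w\le B$.

- For $w\le0$, let $y=1-e^w\in[0,1)$. Convexity and a comparison of power series give $e^{\kappa y}\le1+\kappa(e^y-1)\le1-\kappa\ln(1-y)=1-\kappa w$.
- For $0\le w\le B$ we have $\kappa w\le1/2$. So $-\ln(1-\kappa w)\le\kappa w+\kappa^2w^2\le\kappa(w+w^2/2)\le\kappa(e^w-1)$.

For $X\sim p$, the claim gives $\mathbb E\exp(-\kappa(e^{W'(X)}-1))\le1-\kappa\,pW'\le e^{-\kappa\,pW'}$. By independence, $\mathbb Ee^{-\kappa NY}\le1$. Markov's inequality finishes the proof. ∎

## C Upper Bound with a Generative Model (proof of Theorem 3)

The functions received by one row are determined by its own publications, the samples of the other rows and the analyst's randomness. Theorem 2 therefore applies to each row. With probability at least $1-\delta$ its conclusion holds for all rows, with $\Gamma=\Gamma(n,q,\delta/(SA))$.

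Fix a query and its final pair $(\tilde P,V)$. Define
$$Q(x)=r(x)+\gamma\tilde P_xV,\qquad e(x)=(\tilde P_x-P_x)V,\qquad \sigma^2(x)=\mathrm{Var}_{P_x}(V).$$
Theorem 2 gives
$$|e(x)|\le\sqrt{\Gamma\sigma^2(x)/n}+H\Gamma/n. \tag{7}$$
Since $V$ takes values in $[0,H]$, we also have
$$(H-\tilde P_xV)^2\le(H-P_xV)^2+2H|e(x)|=P_x(H-V)^2-\sigma^2(x)+2H|e(x)|. \tag{8}$$

Call a policy $\pi$ *dominated* if $V(s)\ge\sum_a\pi(a|s)Q(s,a)$ for all $s$, and *tight* if equality always holds. Run a dominated policy in the true MDP from any state $s_0$, and let
$$\mathcal E=\sum_{t\ge0}\gamma^{t+1}\mathbb E|e(x_t)|,\qquad F_t=\mathbb E(H-V(s_t))^2 .$$

We have $0\le H-Q(x)\le(1-\gamma)H+\gamma(H-\tilde P_xV)$. Domination, Jensen's inequality and (8) give
$$F_t\le\mathbb E(H-Q(x_t))^2\le(1-\gamma)H^2+\gamma F_{t+1}-\gamma\,\mathbb E\sigma^2(x_t)+2\gamma H\,\mathbb E|e(x_t)| .$$
Multiplying by $\gamma^t$ and summing yields $\sum_t\gamma^{t+1}\mathbb E\sigma^2(x_t)\le H^2+2H\mathcal E$.

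By (7) and Cauchy–Schwarz, the hypothesis of Lemma 2 below holds with $z=H\Gamma/n$. So $\mathcal E\le\epsilon/5$ once $n\ge144H^3\Gamma/\epsilon^2$. This condition is met by some $n=\tilde O(H^3D/\epsilon^2)$.

Finally,
$$V_r^\pi(s)-V(s)\le\sum_a\pi(a|s)\,\gamma\big[P_{s,a}(V_r^\pi-V)-e(s,a)\big],$$
with equality for tight policies. Unrolling gives $V_r^\pi\le V+\epsilon/5$ for dominated policies, and $|V_r^\pi-V|\le\epsilon/5$ for tight ones.

In an evaluation query, the given policy is tight. In a planning query, the returned policy is tight and every policy, including an optimal one, is dominated. Both kinds of answer are therefore valid. ∎

**Lemma 2.** *Let $0<\epsilon\le H$ and $0\le z\le\epsilon^2/(144H^2)$. If $0\le\mathcal E<\infty$ and $\mathcal E\le\sqrt{z(H^2+2H\mathcal E)}+zH$, then $\mathcal E\le\epsilon/5$.*

*Proof.* Since $\sqrt{2zH\mathcal E}\le\mathcal E/2+zH$, the hypothesis gives $\mathcal E\le2H\sqrt z+4Hz\le\epsilon/6+\epsilon/36\le\epsilon/5$. ∎

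## D Upper Bound under Exploration (proof of Theorem 4)

Let $\xi=22HSA\ln(eK)/K$ and $\Gamma=\Gamma(K,k,\delta/(2HSA))$. By the choice of $L$, the events of Lemmas 3 and 4 below hold together with probability at least $1-\delta/2$.

**Independence.** Condition on the first phase. Generate the replay phase by drawing in advance an independent i.i.d. sequence from each $P_x$, and letting the $i$-th replay visit to $x$ read its $i$-th entry.

Consider the ideal interaction in which each row with $n(x)\ge\beta$ receives its first $n(x)$ entries, whether or not they were read. There the samples of different rows are independent, so Theorem 2 applies to each row as in Appendix C. The total failure probability is at most $\delta/2$. On the event of Lemma 4, the ideal and real interactions coincide.

For a query and a row $x$ of step $h$, put $e(x)=(\tilde P_x-P_x)V_{h+1}$ and $\sigma^2(x)=\mathrm{Var}_{P_x}(V_{h+1})$. We have shown that, with probability at least $1-\delta$, the conclusion of Lemma 3 holds, and (7) holds with $n=n(x)$ for every query and every row with $n(x)\ge\beta$. We work on this event.

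**Stopping.** Fix a query. Define dominated and tight policies as in Appendix C, now at every step $h$, and run a dominated policy $\pi$ in the true MDP. Let $\nu$ be the first $h$ with $\sum_{i\le h}\beta/n(x_i)>1$, or $H+1$ if there is none.

The indicator $I_h=\mathbf 1\{h<\nu\}$ is determined by $x_1,\dots,x_h$, and $I_h=1$ implies $n(x_h)\ge\beta$. Lemma 3 gives
$$\Pr[\nu\le H]\le\beta\xi,\qquad \mathbb E\sum_{h<\nu}\frac1{n(x_h)}\le\xi. \tag{9}$$

**Total variance.** Let $\mathcal E=\mathbb E\sum_hI_h|e(x_h)|$ and $F_h=\mathbb E[I_{h-1}(H-V_h(s_h))^2]$. We have $0\le H-Q(x)\le H-\tilde P_xV_{h+1}$. Domination, Jensen's inequality and (8) give
$$
\begin{aligned}
F_h&\le\mathbb E\big[I_{h-1}(H-Q(x_h))^2\big]\\
&\le H^2\Pr[\nu=h]+F_{h+1}-\mathbb E[I_h\sigma^2(x_h)]+2H\,\mathbb E[I_h|e(x_h)|].
\end{aligned}
$$
Sum over $h$ and use $F_{H+1}=H^2\Pr[\nu=H+1]$. This yields $\mathbb E\sum_hI_h\sigma^2(x_h)\le H^2+2H\mathcal E$. By (7), (9) and Cauchy–Schwarz,
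$$\mathcal E\le\sqrt{\Gamma\xi(H^2+2H\mathcal E)}+\Gamma\xi H .$$

Choose $K$ so that
$$\Gamma\xi\le\frac{\epsilon^2}{144H^2}\qquad\text{and}\qquad H\beta\xi\le\frac\epsilon4 .$$
The first condition needs $K=\tilde O(H^3SAD/\epsilon^2)$. The second needs $K=\tilde O(H^3SA\ln(2/\delta)/\epsilon)$, which is no larger when $\epsilon\le1$. Lemma 2 now gives $\mathcal E\le\epsilon/5$.

**Values.** Let $V_h^\pi$ and $Q^\pi$ be the true values for the queried reward, and let $G_h=\mathbb E[I_{h-1}(V_h^\pi-V_h)(s_h)]$. We have $|Q^\pi-Q|\le H$ and
$$Q^\pi(x)-Q(x)=P_x(V^\pi_{h+1}-V_{h+1})-e(x).$$
Hence
$$G_h\le\mathbb E\big[I_{h-1}(Q^\pi-Q)(x_h)\big]\le H\Pr[\nu=h]+G_{h+1}+\mathbb E[I_h|e(x_h)|].$$
Summing gives $V_1^\pi(s_1)-V_1(s_1)\le H\beta\xi+\mathcal E\le\epsilon/2$.

For a tight policy the first inequality is an equality, so the same argument bounds $-G_1$. The conclusion follows as at the end of Appendix C. ∎

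**Lemma 3 (Coverage).** *With probability at least $1-HSAKe^{-L}$, every policy $\pi$ satisfies*
$$\mathbb E_\pi\min\Big\{1,\sum_{h=1}^H\frac\beta{n(x_h)}\Big\}\le\beta\xi,$$
*where $\beta/0=\infty$.*

*Proof.* Let $U^t$ be the table at the start of episode $t$, and $U$ the final table. Then $0\le U\le U^t\le1$. Put $n_i=b_1+\dots+b_i$. Since $b_i\ge H$, we have $b_i/(2H)\le b_{i+1}-b_i\le b_i/H$. Therefore $n_i\le2Hb_{i+1}\le4Hb_i$.

*Upper bound on $U_1(s_1)$.* Fix a row $x$ of step $h$. During its stage $i+1$, the entry $U^t(x)$ is at most the mean target of stage $i$ plus $2\beta/n_i$. Over the completed stages, $\sum_ib_i/n_i\le\ln(eK)$. Summing over the episodes that visit $x$,
$$\sum_{t:\,x_h^t=x}U^t(x)\le H+4\beta\ln(eK)+\Big(1+\frac1H\Big)\sum_{t:\,x_h^t=x}U^t_{h+1}(s^t_{h+1}).$$
Let $y_h=\sum_tU_h^t(s_h^t)$. Since $\pi_t$ is greedy, summing over the rows of step $h$ gives
$$y_h\le5\beta SA\ln(eK)+(1+1/H)\,y_{h+1},\qquad y_{H+1}=0 .$$
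Consequently,
$$U_1(s_1)\le y_1/K\le5e\beta HSA\ln(eK)/K. \tag{10}$$

*Lower bound on $U$.* Fix a row $x$ and a stage $i$. The product of the factors $e^{-U^t_{h+1}(s^t_{h+1})}/P_xe^{-U^t_{h+1}}$ over the visits of that stage is a nonnegative martingale with mean one. It exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over all rows and the at most $K$ stages.

On the resulting event, since $U^t\ge U$, the mean target of each completed stage $i$ is at least $-\ln P_xe^{-U_{h+1}}-L/b_i$. Also $L/b_i\le\beta/n_i$ and $n_i\le n(x)$. So every row satisfies
$$U(x)=1\qquad\text{or}\qquad e^{-U(x)}\le e^{-\beta/n(x)}\,P_xe^{-U_{h+1}}. \tag{11}$$

Fix $\pi$ and let $Y_h=\min\{1,\sum_{i\ge h}\beta/n(x_i)\}$, with $Y_{H+1}=0$. We show by backward induction that
$$e^{-U_h(s)}\le\mathbb E_\pi[e^{-Y_h}\mid s_h=s].$$
Since $U_h(s)\ge U(h,s,a)$, it suffices to show $e^{-U(x)}\le\mathbb E_\pi[e^{-Y_h}\mid x_h=x]$. In the first case of (11) this follows from $Y_h\le1$. In the second it follows from the induction hypothesis and $Y_h\le\beta/n(x_h)+Y_{h+1}$.

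Finally, $(1-1/e)y\le1-e^{-y}\le y$ on $[0,1]$. Hence $(1-1/e)\,\mathbb E_\pi Y_1\le U_1(s_1)$. The claim follows from (10), because $5e/(1-1/e)<22$. ∎

**Lemma 4 (Replay).** *With probability at least $1-2HSAe^{-L}$, every row with $n(x)\ge\beta$ is visited at least $n(x)$ times in the replay phase.*

*Proof.* Let $\bar n$ be the sum over $t\le K$ of the probability that $\pi_t$ visits $x$, and let $n'$ be the replay count of $x$. The Bernoulli moment generating function, applied episode by episode, gives
$$\mathbb E\,e^{\,n(x)-(e-1)\bar n}\le1,\qquad \mathbb E\,e^{\,8(1-1/e)\bar n-n'}\le1 .$$
Except with probability $2e^{-L}$, we therefore have $n(x)\le2\bar n+L$ and $n'\ge4\bar n-L$. Then $n'\ge2n(x)-3L$, which is at least $n(x)$ when $n(x)\ge\beta$. A union bound over the rows completes the proof. ∎

## E Lower Bounds (proof of Theorem 5)

The construction combines the waiting state and tree of Domingues et al. (2021) with the perturbed uniform transitions of Jin et al. (2020).

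**The instances.** Let $H'=\lfloor H/2\rfloor$, $H_0=H-H'$ and $\eta=24\epsilon/H'\le1/2$. Let $2^m$ be the largest power of two not exceeding $S/8$, and let $d$ be an integer with $1\le d\le S/4$.

The states are an initial state $w$, a complete binary tree of depth $m$, and absorbing states $(i,\zeta)\in[d]\times\{\pm1\}$. Any remaining states are unreachable. At $w$, action $1$ stays and all other actions lead to the root. At an internal node, action $1$ goes left and all others go right. After step $H_0$ every state is absorbing.

An *arm* is a row $x=(h,s,a)$ with $s$ a leaf and $m+2\le h\le H_0$. Each arm can be reached with certainty, and an episode plays at most one. The number $M$ of arms satisfies $HSA/64\le M\le HSA$. Arm $x$ has a parameter $\theta_x\in\{\pm1\}^d$ and moves to $(i,\zeta)$ with probability $(1+\eta\zeta\theta_{x,i})/(2d)$.

For $v\in\{\pm1\}^d$, let $r_v$ pay $(1+\zeta v_i)/2$ at state $(i,\zeta)$ in each of the last $H'$ steps, and nothing elsewhere. Playing arm $x$ then earns, in expectation,
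$$H'/2+12\epsilon\,\langle v,\theta_x\rangle/d. \tag{12}$$

**Part (a).** Take $d=\min\{\lfloor S/4\rfloor,\lfloor\log_2\frac k{HSA}\rfloor\}$. For each arm $x$ and each $v$, form $r_{x,v}$ by adding three payments to $r_v$:

- reward $1$ at row $x$;
- reward $1$ at row $(H_0,w,1)$;
- reward $1/2+3\eta/8$ at $w$ in each of the last $H'$ steps.

The analyst asks all $M2^d\le k$ of these planning queries.

Under $r_{x,v}$, waiting throughout is worth $1+H'/2+9\epsilon$. Playing $x$ is worth $1$ plus (12). Every other behaviour is worth at most $H'/2+12\epsilon$.

If $v=\theta_x$, playing $x$ is best by at least $3\epsilon$, so an $\epsilon$-optimal policy plays $x$ with probability at least $2/3$. If $\langle v,\theta_x\rangle\le d/2$, playing $x$ is worse than waiting by at least $3\epsilon$, so this probability is at most $1/3$.

The probability that a policy plays $x$ can be computed without knowing $\theta$. Let $\hat\theta_x$ be any $v$ for which it exceeds $1/2$, and arbitrary if there is none. When all answers are valid, $\langle\hat\theta_x,\theta_x\rangle>d/2$ for every arm. Lemma 5 below gives the bound.

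**Part (b).** Take $d=\lfloor S/4\rfloor$, and let $\pi_x$ be a deterministic policy that plays $x$. The analyst evaluates each $\pi_x$ on each of the $2d$ rewards that pay $1$ at a single state $(i,\zeta)$ during the last $H'$ steps.

By linearity, it then knows the model's value for every pair $(r_v,\pi_x)$. Knowing $\theta$, it finally asks the pair with the largest error. This takes $2dM+1\le HS^2A$ queries.

So with probability at least $15/16$, the model is $\epsilon$-accurate on all these pairs. Let $\hat\theta_x$ maximize the model's value of $(r_v,\pi_x)$ over $v$. On this event, (12) gives $\langle\hat\theta_x,\theta_x\rangle\ge5d/6$ for every arm, and Lemma 5 applies again. ∎

**Lemma 5.** *Suppose that an estimator based on $K$ episodes satisfies, for every $\theta$ and with probability at least $15/16$, $\langle\hat\theta_x,\theta_x\rangle>d/2$ for all arms $x$. Then $K\ge dM/(32\eta^2)=\Omega(dH^3SA/\epsilon^2)$.*

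*Proof.* The expected fraction of wrongly estimated coordinates is at most $1/4+1/16<3/8$. Let $\mathrm{TV}$ be the total variation distance between the laws of the data under $\theta$ and under $\theta$ with coordinate $(x,i)$ flipped, averaged over uniform $\theta$ and $(x,i)$. By Assouad's lemma, the average error fraction is at least $(1-\mathrm{TV})/2$. Hence $\mathrm{TV}\ge1/4$.

A flip at $(x,i)$ contributes relative entropy $\frac\eta d\ln\frac{1+\eta}{1-\eta}\le4\eta^2/d$ per play of arm $x$. Arms are played at most $K$ times in total. By the chain rule, the average relative entropy is at most $4\eta^2K/(dM)$. Pinsker's and Jensen's inequalities give
$$\frac1{16}\le\mathrm{TV}^2\le\frac{2\eta^2K}{dM},$$
which is the claim. ∎
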